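\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bounds for Linear MDPs\\ under Adaptivity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit episodic linear Markov decision processes in which the policy can be updated only a few times. \citet{wang2021} showed that optimistic least-squares value iteration with $B$ uniform batches has regret $\tilde O(\sqrt{d^3H^3T}+dHT/B)$, for feature dimension $d$, horizon $H$ and $T$ steps in total. We give a short proof of this theorem, with the same constants and logarithmic factors and with an explicit confidence radius. Each batch is treated as a single update, so that the cost of batching is controlled by the inequality $\det(I+M)\ge1+\tr M$. The proof includes the confidence bounds, and the only probabilistic result it imports is Hoeffding's inequality. A few more lines give a slightly sharper form of the same authors' bound for the rare policy switch model.
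\end{abstract}

\section{Introduction}

Deploying a new policy can be much more expensive than collecting one more trajectory, so one would like reinforcement learning (RL) algorithms to update rarely. For linear Markov decision processes (MDPs), the LSVI-UCB algorithm of \citet{jin2020} updates after every episode and has regret $\tilde O(\sqrt{d^3H^3T})$. The main theorem of \citet{wang2021} states that updating only at $B$ evenly spaced episodes costs an additional $\tilde O(dHT/B)$.

The difficulty is that the exploration bonuses do not shrink during a batch. \citet{wang2021} compare them with the virtual bonuses that one would get by updating the covariance matrix after every episode. They sum the virtual bonuses with the elliptical potential lemma. They then single out the steps at which the true bonus exceeds twice the virtual one, use a norm comparison lemma to place those steps in batches of large determinant growth, and count these batches. The validity of the bonuses is quoted from \citet{jin2020}, where it rests on a self-normalized inequality for vector-valued martingales and a covering argument.

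In this paper we show that no comparison with per-episode updates is needed. Fix a stage and a batch of $m$ episodes. Let $\Lambda$ and $\Lambda'$ be the covariance matrices before and after the batch, and let $S$ be the sum of $\|\phi\|_{\Lambda^{-1}}^2$ over its $m$ features. If $\beta$ is the confidence radius, then
\[
\text{cost of the batch}\le\min\{Hm,\,2\beta\sqrt{mS}\}
\qquad\text{and}\qquad
1+S\le\frac{\det\Lambda'}{\det\Lambda}.
\]
The theorem follows from these two facts by concavity of the logarithm and the Cauchy--Schwarz inequality.

Our contributions are the following.
\begin{itemize}
\item For the \emph{batch learning} model, we prove the bound of \citet[Theorem 4.1]{wang2021} term by term, for every grid whose batches have at most $2K/B$ episodes, where $K=T/H$. The proof uses no virtual bonuses, no rank-one potential lemma, no norm comparison lemma and no counting of exceptional steps. Some condition on the batch lengths is implicit in the original theorem and cannot be dropped (Remark~\ref{rem:grid}).
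\item We prove the confidence bounds instead of quoting them. One union bound over scalar martingales replaces the self-normalized inequality and the separate covering lemmas. It also shows that the unspecified constant in $\beta$ can be taken to be $10$.
\item For the \emph{rare policy switch} model with threshold $\eta>1$, the same lemmas give the bound of \citet[Theorem 5.1]{wang2021} with its leading term divided by $\sqrt{2\log(1+\eta)}$.
\end{itemize}

Section~\ref{sec:related} records where the ingredients come from, and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:batch} and~\ref{sec:rare} state the two theorems, and Section~\ref{sec:conc} concludes. The complete proof of the main theorem is Appendix~\ref{app:batch}.

\medskip\noindent\textbf{Notation}\quad
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a vector $x$, $\|x\|$ is its Euclidean norm and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. Logarithms are natural. Given a failure probability $\delta\in(0,1)$, we put
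\[
\iota=\log\Big(\frac{2dT}{\delta}\Big),\qquad
L=\log\Big(\frac{T}{dH}+1\Big)=\log\Big(1+\frac Kd\Big).
\]
Note that $\iota\ge\log2$ and $dL\ge\log(1+K)\ge\log2$.

\section{Related Works}\label{sec:related}

\textbf{Reinforcement Learning with Linear Function Approximation}\quad
The algorithm, the argument by optimism, and the idea of proving concentration uniformly over value functions indexed by a vector and a matrix are due to \citet{jin2020}. We keep all three. We express the regret through Bellman residuals, as in \citet{cai2020}. In place of the self-normalized inequality of \citet{abbasi2011}, we use a scalar exponential martingale with a quadratic offset, followed by discretization. This is a standard device in the analysis of least squares; see \citet{russo2013}.

\medskip\noindent\textbf{Online Learning with Limited Adaptivity}\quad
The switching rule based on determinants comes from \citet{abbasi2011}, and was brought to linear MDPs by \citet{wang2021} and \citet{gao2021}. Apart from \citet{wang2021}, the closest work is that of \citet{han2020}, who prove an $\tilde O(\sqrt{dT}+dT/B)$ bound for batched linear bandits. Their analysis already involves the per-batch trace that we call $S$. They bound the sum of its square roots by a finer matrix argument, which the truncation at $Hm$ lets us avoid. Additive penalties for batching or delay have also been obtained by counting exceptional rounds \citep{chan2021,chowdhury2022}, by a potential lemma for delayed feedback \citep{howson2022}, and, for other algorithms and general function classes, by eluder arguments \citep{chan2021,xiong2023}.

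\medskip\noindent\textbf{Potential Lemmas for Matrix Increments}\quad
Our Lemma~\ref{lem:potential} is not new. Potential lemmas with positive semidefinite increments are common \citep[e.g.,][]{agarwal2020}, and their proof through $\det(I+M)\ge1+\tr M$ appears in \citet{lee2023} and \citet{golowich2024}. Traces like $S$ also serve as switching statistics \citep{garcelon2021,zhou2026} and occur in the analysis of batched Bayesian bandits \citep{petriconi2026}. Our observation is that this inequality, kept in logarithmic form, replaces the whole analysis of delayed bonuses in \citet{wang2021}, in both models and with no loss in the constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Processes}

An episodic MDP has a state space $\cS$, an action space $\cA$, a horizon $H$, rewards $r_h:\cS\times\cA\to[0,1]$ and transition kernels $\PP_h$ for $h\in[H]$. We write $\PP_hV(s,a)=\EE_{s'\sim\PP_h(\cdot|s,a)}V(s')$. As usual, maxima over actions are assumed to be attained and measurable. The values of a policy $\pi=\{\pi_h:\cS\to\cA\}_{h\in[H]}$ and the optimal values satisfy $V^\pi_{H+1}=V^*_{H+1}=0$ and
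\[
V_h^\pi(s)=(r_h+\PP_hV^\pi_{h+1})(s,\pi_h(s)),\qquad
V_h^*(s)=\max_a\,(r_h+\PP_hV^*_{h+1})(s,a).
\]
In episode $k\in[K]$, the environment picks an initial state $s_1^k$, which may depend on the past. The agent follows a policy $\pi^k$ and observes the trajectory $s_1^k,a_1^k,\dots,s_{H+1}^k$ with its rewards. With $T=KH$,
\[
\Reg(T)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big]\le T.
\]

\subsection{Linear Function Approximation}

\begin{definition}[\citealp{jin2020}]\label{def:linear}
The MDP is \emph{linear} if there are a known map $\phi:\cS\times\cA\to\RR^d$, unknown vectors $\theta_h\in\RR^d$ and unknown $\RR^d$-valued measures $\mu_h$ such that
\[
r_h(s,a)=\phi(s,a)^\top\theta_h,\qquad \PP_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot),
\]
with $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ for all measurable $f:\cS\to[0,1]$.
\end{definition}

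The last condition is the sense in which the customary normalization $\|\mu_h(\cS)\|\le\sqrt d$ is used by \citet{jin2020}, and hence by \citet{wang2021}. We abbreviate
\[
\phi_h^k=\phi(s_h^k,a_h^k),\qquad
\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,
\qquad\text{so that}\quad I\preceq\Lambda_h^k\preceq kI.
\]

\subsection{Models for Limited Adaptivity}

The agent computes a new policy only at episodes $1=t_1<\dots<t_n\le K$, and we set $t_{n+1}=K+1$. Batch $b$ consists of the $m_b=t_{b+1}-t_b$ episodes $k$ with $t_b\le k<t_{b+1}$. In the \emph{batch learning model} the grid $\{t_b\}$ is fixed in advance. In the \emph{rare policy switch model} the agent decides from the preceding episodes whether to open a new batch, and may switch at most $B$ times.

\section{RL in the Batch Learning Model}\label{sec:batch}

\subsection{Algorithm and Regret Analysis}

We recall LSVI-UCB-Batch \citep{wang2021}, with regularization parameter $\lambda=1$ and confidence radius $\beta$. At each update episode $k=t_b$, it sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,
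\begin{equation}\label{eq:alg}
\begin{aligned}
w_h^k&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big[r_h(s_h^\tau,a_h^\tau)+V_{h+1}^k(s_{h+1}^\tau)\big],
&\quad \Gamma_h^k&=\beta\|\phi\|_{(\Lambda_h^k)^{-1}},\\
Q_h^k&=\min\{\phi^\top w_h^k+\Gamma_h^k,\ H-h+1\}^+,
& V_h^k&=\max_aQ_h^k(\cdot,a).
\end{aligned}
\end{equation}
In the other episodes of the batch, $w_h^k$, $\Gamma_h^k$, $Q_h^k$ and $V_h^k$ keep their values from episode $t_b$. The policy $\pi_h^k$ is greedy for $Q_h^k$ and is likewise kept throughout the batch.

\begin{theorem}\label{thm:batch}
Let $c\ge10$, $\delta\in(0,1)$ and $\beta=cdH\sqrt\iota$, and suppose that $m_b\le2K/B$ for every batch $b$. On any linear MDP, with probability at least $1-\delta$, LSVI-UCB-Batch satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le2H\sqrt{T\iota}+\frac{dHT}{2B\log2}\,L+4c\sqrt{2d^3H^3T\iota L}.
\end{equation}
\end{theorem}

The right-hand side is exactly that of \citet[Theorem 4.1]{wang2021}. For every $B\in[K]$, the uniform grid $t_b=\lfloor(b-1)K/B\rfloor+1$ has $B$ batches and satisfies the hypothesis.

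\begin{remark}[Rounding of the grid]\label{rem:grid}
\citet{wang2021} write the uniform grid as $t_b=(b-1)\lfloor K/B\rfloor+1$ for $b\in[B]$. Their proof takes every batch to have at most $\lfloor K/B\rfloor$ episodes, which is the case when $B$ divides $K$. In general their last batch also receives the remaining $R=K-B\lfloor K/B\rfloor$ episodes. Theorem~\ref{thm:batch} applies to their grid whenever $R\le K/B$, and in particular whenever $B$ divides $K$ or $B\le\sqrt K$. For arbitrary $B$, it gives \eqref{eq:main} on their grid with an extra term $HR$, and without a correction the bound can be false. Appendix~\ref{app:grid} verifies these last two claims.
\end{remark}

\section{RL in the Rare Policy Switch Model}\label{sec:rare}

\subsection{Algorithm and Regret Analysis}

LSVI-UCB-RareSwitch \citep{wang2021} performs the same update \eqref{eq:alg}, at times governed by a parameter $\eta>1$. It starts with $t_1=1$. Given $t_b$, the next update takes place at the first episode $k>t_b$ such that $\det\Lambda_h^k>\eta\det\Lambda_h^{t_b}$ for some $h\in[H]$.

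\begin{theorem}\label{thm:rare}
Let $c\ge10$, $\delta\in(0,1)$, $\beta=cdH\sqrt\iota$ and $\eta=(1+K/d)^{dH/B}$. On any linear MDP, LSVI-UCB-RareSwitch switches policy at most $B$ times, and with probability at least $1-\delta$,
\begin{equation}\label{eq:rare}
\Reg(T)\le2H\sqrt{T\iota}+2c\sqrt{\frac{\eta}{\log(1+\eta)}\,d^3H^3T\iota L}.
\end{equation}
\end{theorem}

\begin{remark}
\citet[Theorem 5.1]{wang2021} have $2\eta$ in place of $\eta/\log(1+\eta)$. Since $\log(1+\eta)>\log2>1/2$, Theorem~\ref{thm:rare} implies their bound.
\end{remark}

\section{Conclusions}\label{sec:conc}

Both regret upper bounds of \citet{wang2021} follow from a single constraint on the batches, $\sum\log(1+S)\le dHL$. A fixed grid limits the loss in a batch with large $S$ by limiting its length, whereas the switching rule prevents $S$ from exceeding $\eta$. Their lower bound for the batch learning model is a separate result, which we have not revisited.

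\appendix

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

For each batch $b$ and stage $h$, let
\[
S_{b,h}=\sum_{t_b\le k<t_{b+1}}\|\phi_h^k\|^2_{(\Lambda_h^{t_b})^{-1}}.
\]
The lemmas of this appendix hold in both models of adaptivity. The first bounds the regret in terms of the numbers $S_{b,h}$.

\begin{lemma}\label{lem:regret}
If $10dH\sqrt\iota\le\beta\le T$, then with probability at least $1-\delta$,
\[
\Reg(T)\le2H\sqrt{T\iota}+\sum_{b,h}\min\big\{Hm_b,\ 2\beta\sqrt{m_bS_{b,h}}\big\}.
\]
\end{lemma}

The second is deterministic and limits how large these numbers can be.

\begin{lemma}\label{lem:potential}
We have $\sum_{b,h}\log(1+S_{b,h})\le\sum_h\log\det\Lambda_h^{K+1}\le dHL$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
The last term of \eqref{eq:main} equals $\beta\sqrt{32\,dHTL}\ge\beta$. Since $\Reg(T)\le T$, we may assume that $\beta\le T$.

Put $g_{b,h}=\log(1+S_{b,h})/\log16$. If $S_{b,h}>15$, then $g_{b,h}>1$. Otherwise $S_{b,h}\le15g_{b,h}$, by concavity of the logarithm. As $Hm_b\le2T/B$, in both cases
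\[
\min\big\{Hm_b,\ 2\beta\sqrt{m_bS_{b,h}}\big\}\le\frac{2T}{B}\,g_{b,h}+2\beta\sqrt{15\,m_b\,g_{b,h}}.
\]
We have $\sum_{b,h}m_b=T$, and $\sum_{b,h}g_{b,h}\le dHL/(4\log2)$ by Lemma~\ref{lem:potential}. So Lemma~\ref{lem:regret} and the Cauchy--Schwarz inequality give, with probability at least $1-\delta$,
\[
\Reg(T)\le2H\sqrt{T\iota}+\frac{dHT}{2B\log2}\,L+\beta\sqrt{\frac{15}{\log2}\,dHTL}.
\]
This proves \eqref{eq:main}, because $15/\log2<32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}

We use Hoeffding's inequality in the following form. Let $X_1,\dots,X_N$ be martingale differences such that $X_i$ lies in an interval of length $\ell_i$ determined by the past. Then for every $x>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big(\sum_iX_i>\frac18\sum_i\ell_i^2+x\Big)\le e^{-x}.
\end{equation}
Indeed, $\EE[e^{X_i-\ell_i^2/8}\mid\text{past}]\le1$ by the lemma of \citet{hoeffding1963}, so Markov's inequality applies to the product of these factors.

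We also need the following confidence bound, which is proved in Appendix~\ref{app:conf}.

\begin{lemma}\label{lem:conf}
If $10dH\sqrt\iota\le\beta\le T$, then with probability at least $1-\delta/2$, for all $k$ and $h$,
\[
\big|\phi^\top w_h^k-r_h-\PP_hV_{h+1}^k\big|\le\Gamma_h^k\quad\text{on }\cS\times\cA.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\Delta_h^k=Q_h^k-r_h-\PP_hV_{h+1}^k$ and $D_h^k=V_h^k-V_h^{\pi^k}$. Since $\pi^k$ is greedy, $D_h^k(s_h^k)=(\Delta_h^k+\PP_hD_{h+1}^k)(s_h^k,a_h^k)$. Summing over $k$ and $h$ gives
\begin{equation}\label{eq:decomp}
\sum_kD_1^k(s_1^k)=\sum_{k,h}\Delta_h^k(s_h^k,a_h^k)+\sum_{k,h}\big[\PP_hD_{h+1}^k(s_h^k,a_h^k)-D_{h+1}^k(s_{h+1}^k)\big].
\end{equation}
The function $D_{h+1}^k$ is determined before episode $k$ and takes values in $[-H,H]$. Hence the last sum consists of $T$ martingale differences, each in an interval of length $2H$. Multiply them by $\sqrt{\iota/T}/H$ and apply \eqref{eq:hoeffding} with $x=\iota$. With probability at least $1-\delta/2$, the sum is at most $\frac32H\sqrt{T\iota}$.

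Suppose that the event of Lemma~\ref{lem:conf} also holds, and put $y=r_h+\PP_hV_{h+1}^k$. Then $\phi^\top w_h^k+\Gamma_h^k$ lies between $y$ and $y+2\Gamma_h^k$. Clipping it to $[0,H-h+1]$ preserves this, because that interval contains $y$. Therefore
\[
0\le\Delta_h^k\le\min\{H,2\Gamma_h^k\}.
\]
The lower bound gives $V_h^k\ge V_h^*$ by backward induction on $h$, so $\Reg(T)$ is at most the left-hand side of \eqref{eq:decomp}. By the upper bound and Cauchy--Schwarz, the sum of $\Delta_h^k(s_h^k,a_h^k)$ over the episodes of batch $b$ is at most $\min\{Hm_b,2\beta\sqrt{m_bS_{b,h}}\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

\begin{proof}
For $t\le t'$, the matrix $M=(\Lambda_h^t)^{-1/2}(\Lambda_h^{t'}-\Lambda_h^t)(\Lambda_h^t)^{-1/2}$ has eigenvalues $\sigma_i\ge0$. Since $\prod_i(1+\sigma_i)\ge1+\sum_i\sigma_i$,
\begin{equation}\label{eq:det}
\frac{\det\Lambda_h^{t'}}{\det\Lambda_h^t}=\det(I+M)\ge1+\tr M=1+\sum_{t\le k<t'}\|\phi_h^k\|^2_{(\Lambda_h^t)^{-1}}.
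\end{equation}
Taking $(t,t')=(t_b,t_{b+1})$ and multiplying over $b$ gives $\prod_b(1+S_{b,h})\le\det\Lambda_h^{K+1}$. By the AM--GM inequality, $\det\Lambda_h^{K+1}\le(\tr\Lambda_h^{K+1}/d)^d\le(1+K/d)^d$. Take logarithms and sum over $h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

\begin{proof}
For given $k\in[K]$ and $h\in[H]$, write $\Lambda=\Lambda_h^k$. For $V:\cS\to[0,H]$, $w\in\RR^d$ and $A\in\RR^{d\times d}$, define
\begin{align*}
z(V)&=\sum_{\tau<k}\phi_h^\tau\big[V(s_{h+1}^\tau)-\PP_hV(s_h^\tau,a_h^\tau)\big],\\
V_{w,A}(s)&=\max_a\min\big\{\phi(s,a)^\top w+\|A\phi(s,a)\|,\ H-h\big\}^+.
\end{align*}

\emph{Union bound.} For fixed $u\in\RR^d$, $w$ and $A$, the summands of $4H^{-2}u^\top z(V_{w,A})$ are martingale differences in intervals of length $4|u^\top\phi_h^\tau|/H$. Since $\sum_{\tau<k}(u^\top\phi_h^\tau)^2\le\|u\|_\Lambda^2$, inequality \eqref{eq:hoeffding} with $x=8d^2\iota$ shows that
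\begin{equation}\label{eq:offset}
2u^\top z(V_{w,A})-\|u\|_\Lambda^2\le4d^2H^2\iota
\end{equation}
fails with probability at most $(\delta/(2dT))^{8d^2}$. Let $G$ be the set of multiples of $1/(dT)$ in $[-T,T]$, so that $|G|\le(2dT)^2$. The triple $(u,w,A)$ has at most $3d^2$ entries, so there are at most $T(2dT)^{6d^2}$ choices of $k$, $h$ and a triple with entries in $G$. With probability at least $1-\delta/2$, \eqref{eq:offset} holds for all of them. We work on this event. It suffices to treat an update episode $k$.

\emph{Rounding.} Let $V=V_{h+1}^k$. Then $V=V_{w,A}$ with $w=w_{h+1}^k$ and $A=\beta(\Lambda_{h+1}^k)^{-1/2}$, or with $w=0$ and $A=0$ if $h=H$. Their entries lie in $[-T,T]$, because $\|w\|\le KH$ by \eqref{eq:alg} and $\beta\le T$. Rounding the entries to $G$ moves a vector by at most $1/T$ in Euclidean norm, and a matrix by at most $1/T$ in Frobenius norm. Rounding $w$ and $A$ thus gives a function $\bar V$ with $|V-\bar V|\le2/T$, and hence $\|z(V)-z(\bar V)\|\le4K/T\le4$.

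The vector $v=\Lambda^{-1}z(\bar V)$ also has norm at most $KH=T$. Let $u$ be its rounding, so that $\|u-v\|_\Lambda^2\le K/T^2\le1$. Expanding this square and using \eqref{eq:offset}, we get
\[
\|z(\bar V)\|_{\Lambda^{-1}}^2=2u^\top z(\bar V)-\|u\|_\Lambda^2+\|u-v\|_\Lambda^2\le4d^2H^2\iota+1.
\]
It follows that $\|z(V)\|_{\Lambda^{-1}}\le2dH\sqrt\iota+5$.

\emph{Regression error.} By Definition~\ref{def:linear}, $r_h+\PP_hV=\phi^\top w^\circ$ with $w^\circ=\theta_h+\int V\,d\mu_h$, and $\|w^\circ\|\le H\sqrt d$ because $0\le V\le H-1$. The definition of $w_h^k$ reads $\Lambda w_h^k=(\Lambda-I)w^\circ+z(V)$. Hence
\[
\|w_h^k-w^\circ\|_\Lambda=\|z(V)-w^\circ\|_{\Lambda^{-1}}\le2dH\sqrt\iota+5+H\sqrt d\le10dH\sqrt\iota\le\beta,
\]
where we used $5+H\sqrt d\le6dH$ and $\sqrt\iota\ge3/4$. By Cauchy--Schwarz, $|\phi^\top(w_h^k-w^\circ)|\le\beta\|\phi\|_{\Lambda^{-1}}=\Gamma_h^k$.
\end{proof}

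\section{Proof of Theorem~\ref{thm:rare}}

\begin{proof}
The switches are counted as in \citet{wang2021}. The product $\prod_h\det\Lambda_h^{t_b}$ equals $1$ for $b=1$ and grows by a factor larger than $\eta$ at each later update. By Lemma~\ref{lem:potential} it never exceeds $e^{dHL}=\eta^B$. So there are at most $B$ switches.

The last term of \eqref{eq:rare} is at least $2\beta\sqrt{dHTL}\ge\beta$, so we may again assume that $\beta\le T$. Let $k$ be the last episode of batch $b$. The switching rule ensures that $\det\Lambda_h^k\le\eta\det\Lambda_h^{t_b}$ for every $h$. By \eqref{eq:det}, the episodes before $k$ contribute at most $\eta-1$ to $S_{b,h}$. Episode $k$ contributes at most $1$, so $S_{b,h}\le\eta$. Concavity of the logarithm and Lemma~\ref{lem:potential} now give
\[
\sum_{b,h}S_{b,h}\le\frac{\eta}{\log(1+\eta)}\sum_{b,h}\log(1+S_{b,h})\le\frac{\eta}{\log(1+\eta)}\,dHL.
\]
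By Lemma~\ref{lem:regret} and Cauchy--Schwarz, $\Reg(T)\le2H\sqrt{T\iota}+2\beta(T\sum_{b,h}S_{b,h})^{1/2}$ with probability at least $1-\delta$. This yields \eqref{eq:rare}.
\end{proof}

\section{Details for Remark~\ref{rem:grid}}\label{app:grid}

This appendix is not used in the proofs above. Consider the grid $t_b=(b-1)\lfloor K/B\rfloor+1$ for $b\in[B]$, with $t_{B+1}=K+1$.

The first $K-R$ episodes form a run with $B$ equal batches. Theorem~\ref{thm:batch} applies to this run with the same $\beta$, since shortening the run decreases $\iota$ and so only increases $c$. For fixed $\beta$, the right-hand side of \eqref{eq:main} is increasing in $T$. Each of the last $R$ episodes has regret at most $H$, so \eqref{eq:main} holds with the extra term $HR$.

To see that a correction is needed, take $H=1$, $d=3$ and $K=2B-1$, so that the last batch consists of the episodes $B,\dots,2B-1$. Let $\cS=\{x,y\}$ and $\cA=\{1,2\}$, with $\phi(x,a)=e_3$ and $\phi(y,a)=e_a$ in the standard basis of $\RR^3$. All transitions lead to $x$, and $\theta_1\in\{e_1,e_2\}$. Start the first $B-1$ episodes at $x$ and the others at $y$. The data available at the last update do not depend on $\theta_1$. So for one of its two values, with probability at least $1/2$, the last policy takes the wrong action at $y$ and the regret is $B>K/2$. For fixed $c$ and $\delta<1/2$, however, the right-hand side of \eqref{eq:main} is $O(\sqrt K\log K)$.

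\end{document}
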